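# Estimating the Bias of the Hill Estimator and the Optimal Threshold under the Second Order Condition Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider, Krajina and Krivobokova select the threshold of the Hill estimator by means of a smooth bias estimator. Their main theorem gives its limit law in a regime where the relative error does not vanish. We first remove the second order condition and the growth restriction from that theorem. We then determine how well the bias and the optimal sample fraction $k_{\rm opt}$ can be estimated.

For each $\alpha>0$ we construct one procedure that works for every distribution with second order parameter $\rho<0$. Its relative errors tend to zero on events of asymptotic probability at least $1-\alpha$, and the resulting Hill estimator has the oracle rate. The errors obey an oracle bound that no estimator can improve in order. Under a third order condition with unknown exponent $\tau$, the optimal rate is $(\log\log n/n)^{\tau/(1-2\rho+2\tau)}\log n$. The value $\alpha=0$ is unattainable: no estimator of $k_{\rm opt}$ is consistent under the second order condition alone, even if $\gamma$ and $\rho$ are known.

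**AMS 2010 Subject Classification:** Primary 62G32; secondary 62G05, 62G20

**Keywords:** Hill estimator, bias estimation, threshold selection, second order regular variation, adaptive rates

## 1 Introduction

Heavy-tailed models for losses or rainfall are fitted to the largest observations only. Using more of them lowers the variance and raises the bias. The variance is easy to estimate, so the difficulty of automated threshold selection lies in the bias.

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F\in\mathrm{DoA}(G_\gamma)$, $\gamma>0$, that is, $1-F$ is regularly varying with index $-1/\gamma$. We assume $X_i\ge1$. This is no restriction, because passing to $\max(X_i,1)$ changes neither the tail nor, with probability tending to one, our statistics. The estimator of Hill (1975) and its average are
$$\hat\gamma_k=\frac1k\sum_{i=1}^k\log\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}},\qquad \bar\gamma_k=\frac1k\sum_{i=1}^k\hat\gamma_i .$$
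With $U(t)=F^{\leftarrow}(1-1/t)$, the second order condition requires, for some $\rho<0$ and some $A(t)\to0$ of eventually constant sign,
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0.\tag{1}$$
Then $|A|$ is regularly varying with index $\rho$. Moreover, $\log U(t)-\gamma\log t$ has a finite limit $a_F$, and its difference from $a_F$ is asymptotic to $A(t)/\rho$ (de Haan and Ferreira, 2006, Theorem B.2.2). We may therefore fix $A$ by
$$\log U(t)=a_F+\gamma\log t+A(t)/\rho.\tag{2}$$

Write $\beta=-\rho$. The Hill estimator has asymptotic bias $B(k)=A(n/k)/(1+\beta)$ and asymptotic mean square error $\mathrm{AMSE}(k)=\gamma^2/k+B(k)^2$. The latter is asymptotically minimized by
$$\kappa=k_{\rm opt}:=\inf\{x>0:\ 2\beta xB(x)^2\ge\gamma^2\}.$$
The *Hall class* is the special case $A(t)\sim dt^\rho$, $d\neq0$. Condition (1) allows an arbitrary slowly varying factor in place of $d$.

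The SAMSEE procedure of Schneider, Krajina and Krivobokova (2019) rests on the bias estimator
$$\bar b_{{\rm up},K,k}=\frac1{K-k+1}\sum_{i=k}^K\hat\gamma_i-\bar\gamma_K=\frac{k-1}{K-k+1}\,(\bar\gamma_K-\bar\gamma_{k-1}).\tag{3}$$
Their Theorem 3 assumes (1), an intermediate $k$, $\sqrt kA(n/k)\to\lambda\in\mathbb R$ and $k/K\to c\in(0,1)$. It states that
$$\sqrt k\,\bar b_{{\rm up},K,k}\overset{\mathcal D}\longrightarrow\mathcal N\Big(\frac{\lambda c(c^\rho-1)}{(1-\rho)^2(1-c)},\ \frac{2\gamma^2c^2(1-c+c\log c)}{(1-c)^2}\Big).\tag{4}$$
In this regime the noise is at least of the order of the signal. Hence (4) gives no consistent estimate of $B$ or $\kappa$, and it does not cover a data-driven $K$.

Consistent estimators of $\kappa$ are known in the Hall class (Hall and Welsh, 1985; Drees and Kaufmann, 1998; Danielsson et al., 2001), which is also the setting of the rule of Bladt et al. (2020). Drees and Kaufmann extend their efficiency result to a larger model. Guillou and Hall (2001) and Wager (2014) avoid estimating $\rho$ and aim at the correct order of $\kappa$. Under third order conditions, estimators of $\rho$ and $d$ have been studied at suitable deterministic levels (Fraga Alves et al., 2003; Gomes et al., 2008).

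A second line of work estimates $\gamma$ adaptively under weaker assumptions, at an iterated logarithmic cost and without estimating $B$ or $\kappa$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015; Lederer et al., 2025). Zhou (2026) constructs confidence sets for $\gamma$ when the bias has power form, and notes that contiguity prevents estimation of $\rho$ from levels with bounded standardized bias. Belzile and Davison (2026) give a recent review. We know of no result that decides whether $\kappa$ can be estimated under (1) alone, or that gives optimal rates for this problem.

We answer both questions. Section 2 extends (4) to the whole domain of attraction. Section 3 contains the main result, Theorem 2, which bounds the relative error of a bias estimator with data-driven $K$ and yields a guarantee for SAMSEE itself. Section 4 shows that the exceptional probability cannot be removed and that the rate cannot be improved. Appendix A contains the proofs. All results are asymptotic, and our numerical constants are not tuned for finite samples.

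## 2 The bias estimator under the first order condition

The population version of $\bar\gamma_k$ is $\mu(n/k)$, where
$$\mu(t)=\int_0^1\big(\log(1/v)-1\big)\log U(t/v)\,dv .$$
With this centring no second order assumption is needed.

**Theorem 1.** *Let $F\in\mathrm{DoA}(G_\gamma)$, $\gamma>0$. Let $k$ and $K$ be any intermediate sequences with $k/K\to c\in[0,1)$. Then*
$$\sqrt k\,\Big\{\frac{K-k+1}{k-1}\,\bar b_{{\rm up},K,k}-\mu\Big(\frac nK\Big)+\mu\Big(\frac n{k-1}\Big)\Big\}\overset{\mathcal D}\longrightarrow\mathcal N\big(0,\,2\gamma^2(1-c+c\log c)\big).$$

*Proof.* See Appendix A. ∎

Under (1), dominated convergence in (2) gives $\mu(t)=\gamma+A(t)(1+o(1))/(1-\rho)^2$. Thus (4) is a special case. Theorem 1 is a two-level counterpart of the universal asymptotic normality that Csörgő and Viharos (1997) found for least squares estimators of $\gamma$.

## 3 ABE – Adaptive bias extrapolation

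Assume (1) from now on. Theorem 1 shows that the bias at level $K$ can be estimated with vanishing relative error once $K/\kappa\to\infty$. The estimate must then be extrapolated from $K$ down to $\kappa$. The cost of this step is governed by
$$\omega(t)=\sup_{s\ge t}\ \sup_{1\le x\le2}\Big|\log\frac{A(sx)}{x^\rho A(s)}\Big| .$$
The uniform convergence theorem gives $\omega(t)\downarrow0$, but the convergence can be arbitrarily slow. We therefore choose $K$ from the data.

Let $J=\lfloor\log_2(n/\log n)\rfloor$, $\alpha\in(0,1/2]$ and $z_i=\sqrt{2\log(4(i+1)^2/\alpha)}$ for $i\ge0$. For $2\le j\le J$ put
$$D_j=\bar b_{{\rm up},2^j,2^{j-1}+1}=\bar\gamma_{2^j}-\bar\gamma_{2^{j-1}},\qquad T_j=\frac{2^{j/2}|D_j|}{\hat\gamma_{2^J}},$$
and for $j\geq3$ put $\hat\beta_j=\log_2|D_j/D_{j-1}|$. The statistic $D_j$ estimates $q(\beta)B(2^j)$, where $q(b)=(1-2^{-b})/(1+b)$. The procedure has three steps.

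1. **Detection.** Let $\hat\jmath_0=\max\{j\le J:T_j\le3z_0\}$.

2. **Choice of $K$.** For $j\ge\hat\jmath_0+7$ let $I_j=[\hat\beta_j-h_j,\hat\beta_j+h_j]$ with $h_j=7z_{j-\hat\jmath_0+4}/T_{j-1}$. Let $\hat\jmath$ be the largest $j\le J$ for which $I_{\hat\jmath_0+7}\cap\dots\cap I_j$ is non-empty. Let $\hat\beta$ be the point of $[\hat\beta_J/2,2\hat\beta_J]$ closest to the midpoint of this intersection. Put $\hat K=2^{\hat\jmath}$ and $\hat\rho=-\hat\beta$.

3. **Extrapolation.** Put
$$\hat B(k)=\frac{D_{\hat\jmath}}{q(\hat\beta)}\Big(\frac k{\hat K}\Big)^{\hat\beta},\qquad\gamma^*=\bar\gamma_{\hat K}-\frac{D_{\hat\jmath}}{1-2^{-\hat\beta}},$$
and let $\hat k$ minimize $\gamma^{*2}/k+\hat B(k)^2$ over real $k>0$.

If a step is undefined, set $\hat k=1$ and define the other outputs arbitrarily. Step 1 is a last crossing rule in the spirit of Guillou and Hall (2001). Step 2 uses the intersection of intervals of Goldenshluger and Nemirovski (1997), a form of the method of Lepski (1990). Our critical values grow with the distance from the detection point, not with $n$. This is what allows an arbitrary slowly varying factor.

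### 3.1 Theoretical analysis of ABE

The best balance between extrapolation error and noise is
$$r_n=\inf_{e\kappa\le K\le n/\log n}\Big\{\omega(n/K)+\frac{\gamma\sqrt{\log\big(\alpha^{-1}\log(K/\kappa)\big)}}{\sqrt K\,|A(n/K)|}\Big\}\log\frac K\kappa .\tag{5}$$

**Theorem 2.** *Let $F$ satisfy (1).*

*(a) Let $\alpha=\alpha_n\in[1/n,1/2]$ be such that $r_n\to0$. There are events $G_n$ with $\mathbb P(G_n)\ge1-\alpha-o(1)$ and a constant $C$, depending only on $\rho$, such that for every fixed $M\geq1$ and all large $n$,*
$$\sup_{\kappa/M\le k\le M\kappa}\Big|\frac{\hat B(k)}{B(k)}-1\Big|+\Big|\frac{\hat k}\kappa-1\Big|+|\hat\rho-\rho|\le Cr_n\quad\text{on }G_n.$$
*This holds uniformly over any class on which $(\gamma,\beta)$ stays in a compact subset of $(0,\infty)^2$ and the limits $\omega(t)\to0$, $\log|A(t)|/\log t\to\rho$ and $r_n\to0$ are uniform.*

*(b) If $\alpha$ is fixed, then $r_n\to0$ for every $F$. Moreover, without restriction to $G_n$,*
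$$\log(\hat k/\kappa)=O_p(1)\qquad\text{and}\qquad\hat\gamma_{\lfloor\hat k\rfloor}-\gamma=O_p(\kappa^{-1/2}).$$

*Proof.* See Appendix A. ∎

In particular, for fixed $\alpha$, every $F$ satisfying (1) and every $\varepsilon>0$,
$$\limsup_{n\to\infty}\mathbb P(|\hat k/k_{\rm opt}-1|>\varepsilon)\le\alpha.\tag{6}$$

Write $\ell_n=\log\log n$ and $\varphi_n(\rho,\tau)=(\ell_n/n)^{\tau/(1-2\rho+2\tau)}\log n$. The following bounds result from inserting the listed $K$ into (5) and using Lemma 2.

| Assumption on $\omega$ | $K$ | $r_n$ for $\alpha=1/\log n$ |
|---|---|---|
| $\omega(t)\log\log\log t\to0$ | $\kappa\ell_n^2$ | $o(1)$ |
| $\omega(t)=O(1/\log t)$ | $\kappa\log^3n$ | $O(\ell_n/\log n)$ |
| $\omega(t)=O(t^{-\tau})$, $\tau>0$ | $n(\ell_n/n)^{1/(1+2\beta+2\tau)}$ | $O(\varphi_n(\rho,\tau))$ |

The second row includes $A(t)=dt^\rho(\log t)^a$. The last row is a third order condition; there, summing $\omega$ over dyadic points gives $|A(t)|\asymp t^\rho$. Thus the single choice $\alpha=1/\log n$ is consistent in all three cases and adapts to the rate.

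### 3.2 SAMSEE with the adaptive choice of $K$

We may also insert $\hat K$, $\hat\rho$ and $\gamma^*$ into the criterion that Schneider et al. propose for general $\rho$:
$$\mathrm{SAMSEE}(k)=\frac{\gamma^{*2}}k+\Big((1-\hat\rho)\,\frac{\hat K/k-1}{(k/\hat K)^{\hat\rho}-1}\,\bar b_{{\rm up},\hat K,k}\Big)^2 .$$
Let $\hat k_{\rm S}$ be a minimizer over the integers $1<k<\hat K$.

**Corollary 1.** *Under the conditions of Theorem 2(a), both $(\hat k_{\rm S}/\kappa-1)\mathbf 1_{G_n}$ and $\sqrt\kappa\,(\hat\gamma_{\hat k_{\rm S}}-\hat\gamma_{\lfloor\kappa\rfloor})\mathbf 1_{G_n}$ tend to zero in probability. The same holds with $\lfloor\hat k\rfloor$ in place of $\hat k_{\rm S}$.*

## 4 Lower bounds

Fix $\gamma>0$ and $\rho=-\beta<0$. Let $\mathcal F$ be the set of distributions satisfying (1) with these parameters. Let $\mathcal T_\tau$ be the set of distributions satisfying (1) with this $\gamma$ and some $\rho_F\in[\rho-1,\rho]$, such that
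$$\omega(t)\le t^{-\tau}\quad\text{and}\quad\beta/2\le t^{-\rho_F}|A(t)|\le2\beta\qquad\text{for all }t>1.$$

**Theorem 3.** *Let $\tilde k=\tilde k_n>0$ be any sequence of estimators, possibly depending on $\gamma$ and $\rho$.*

*(a) Suppose that, for some $M$, $\mathbb P_F(\tilde k\le M\kappa)\to1$ for every $F\in\mathcal F$ in the Hall class. Then there is an $F\in\mathcal F$ such that, along a subsequence and in probability,*
$$\tilde k/\kappa\to0\qquad\text{and}\qquad\mathrm{AMSE}(\tilde k)/\mathrm{AMSE}(\kappa)\to\infty.$$

*(b) There is an $F\in\mathcal F$ such that, for every fixed $\alpha$,*
$$\limsup_{n\to\infty}\mathbb P_F\big(|\log(\tilde k/\kappa)|>c_0r_n\big)=1,$$
*where $c_0=c_0(\gamma,\rho)>0$.*

*(c) For $0<\tau'<\tau''$ and some $c_1=c_1(\gamma,\rho,\tau',\tau'')>0$,*
$$\sup_{\tau'\le\tau\le\tau''}\ \sup_{F\in\mathcal T_\tau}\mathbb P_F\big(|\log(\tilde k/\kappa)|>c_1\varphi_n(\rho_F,\tau)\big)\to1.$$

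*Proof.* See Appendix A. ∎

By (a), no estimator satisfies (6) with $\alpha=0$. This covers SAMSEE with any choice of $K$. Every rule that is consistent on the whole Hall class misses even the order of $\kappa$ for some $F\in\mathcal F$, whereas ABE with fixed $\alpha$ never does.

By (b), the bound $r_n$ cannot be replaced by $o(r_n)$. By (c) and the uniformity in Theorem 2, $\varphi_n$ is the adaptive minimax rate, including both logarithmic factors.

The proof perturbs the far tail, as in Hall and Welsh (1984). The use of many scales to obtain an iterated logarithm follows Carpentier and Kim (2015). Joining infinitely many perturbations into one distribution is a standard device for individual lower bounds; see Devroye (1982).

## A Auxiliary results and proofs

Write $X_i=U(1/W_i)$ with i.i.d. uniform $W_i$, whose order statistics are $V_1<\dots<V_n$. By Rényi's representation, $E_i=i\log(V_{i+1}/V_i)$, $i<n$, are i.i.d. standard exponential. Put
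$$e_i^m=\sum_{l=i}^m\frac1l,\qquad\bar E_k=\frac1k\sum_{i\le k}E_i,\qquad R_k=\frac1k\sum_{i\le k}(\bar E_i-1)=\frac1k\sum_{i\le k}e_i^k(E_i-1).$$

Inequalities are meant for large $n$. In Lemmas 2 and 3 and the proof of Theorem 2(a), the constants $C$ depend only on $\rho$ and are locally bounded in it. There, $F$ affects the $o(1)$ terms and the meaning of "large" only through $\gamma$, $\rho$ and the three limits listed in the theorem. This gives the asserted uniformity.

**Lemma 1.** *Let $F\in\mathrm{DoA}(G_\gamma)$, let $m$ be intermediate, and put $\phi(v)=(\frac12\log^2v+\log v)\mathbf 1_{v<1}$. Then*
$$\sqrt m\,\big(\bar\gamma_m-\mu(n/m)\big)=\frac\gamma{\sqrt m}\sum_{i=1}^n\phi(nW_i/m)+o_p(1).$$

*Proof.* Let $y_n=\log U(n/m)$ and $Z_n(z)=m^{-1}\#\{i:\log X_i>y_n+z\}$. Put $v_n(z)=\mathbb EZ_n(z)$, so that $\operatorname{Var}Z_n(z)\le v_n(z)/m$. Let $\psi(v)=v\log^+(1/v)$. We have
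$$\bar\gamma_m=\sum_{i\le m}\frac im\,e_i^m\log\frac{X_{(n-i+1,n)}}{X_{(n-i,n)}},\qquad0\le\frac im\,e_i^m-\psi\Big(\frac im\Big)\le\frac1m .$$
Potter's bounds give $\log(X_{(n,n)}/X_{(n-m,n)})=O_p(\log m)$. Hence $\bar\gamma_m=\int\psi(Z_n)\,dz+O_p(m^{-1}\log m)$. Fubini's theorem gives $\mu(n/m)=\int\psi(v_n)\,dz$. Both integrands vanish for $z<-y_n$.

Let $Z_n^0(z)=m^{-1}\#\{i:W_i<e^{-z/\gamma}m/n\}$ and
$$\Delta_n(z)=\sqrt m\,\big\{\psi(Z_n(z))-\psi(v_n(z))-\mathbf 1_{z>0}\,(z/\gamma-1)(Z_n^0(z)-e^{-z/\gamma})\big\}.$$
Regular variation gives $v_n(z)\to e^{-z/\gamma}$. For $z>0$ we also have $m\operatorname{Var}(Z_n-Z_n^0)\le|v_n-e^{-z/\gamma}|\to0$. By the delta method, $\Delta_n(z)\to0$ in probability for each $z\ne0$.

Concavity of $\psi$ on $[0,1]$ gives $|\psi(x)-\psi(v)|\le|x-v|(1+\log^+(1/v))$ for $x\geq0$, $v>0$. For $v\ge2$ the left side is also at most $2|x-v|/v$. Therefore, for $z\ge-y_n$,
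$$\sqrt m\,\|\psi(Z_n)-\psi(v_n)\|_2\le C\min(v_n,1/v_n)^{1/4}\le C_Fe^{-|z|/(8\gamma)},$$
where the last step uses Potter's bounds and monotonicity of $F$. The linear term in $\Delta_n$ obeys a bound of the same form. Uniform integrability and dominated convergence now yield $\int\mathbb E|\Delta_n|\,dz\to0$. The integral of the linear term is the sum in the statement. ∎

**Lemma 2.** *Under (1), for large $t$ and all $s_1,s_2\ge t$,*
$$\Big|\log\frac{A(s_2)}{A(s_1)}-\rho\log\frac{s_2}{s_1}\Big|\le\omega(t)\Big(1+\Big|\log_2\frac{s_2}{s_1}\Big|\Big).\tag{7}$$
*In particular, $\frac12(y/x)^{\beta/2}\le B(y)/B(x)\le2(y/x)^{2\beta}$ for $0<x\le y\le n/\log n$. Further,*
$$\kappa=n^{2\beta/(1+2\beta)+o(1)},\qquad\big|\log\big(2\beta\kappa B(\kappa)^2/\gamma^2\big)\big|\le2\omega(n/(2\kappa)).\tag{8}$$

*Proof.* For (7), pass from the smaller argument to the larger in steps of ratio at most 2. The order of $\kappa$ follows from $|A(t)|=t^{-\beta+o(1)}$. Arbitrarily close to $\kappa$ there are points with $2\beta xB(x)^2<\gamma^2$ and points with $2\beta xB(x)^2\ge\gamma^2$. Comparing them with $\kappa$ by (7) gives the last bound. ∎

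Let $\Omega_n$ be the event that
$$|\log(nV_i/i)|\le\ell_n/\sqrt i\quad\text{and}\quad|\bar E_i-1|\le\ell_n/\sqrt i\qquad\text{for all }i<n.$$
Uniform order statistics are distributed as ratios of exponential partial sums, so the law of the iterated logarithm gives $\mathbb P(\Omega_n)\to1$. On $\Omega_n$ we also have $|R_k|\le2\ell_n/\sqrt k$.

The next lemma is an approximation of the Hill process of the kind used by Drees and Kaufmann (1998), with the error expressed through $\omega$.

**Lemma 3.** *On $\Omega_n$, uniformly in $\log n\le K\le n/\log n$ and $1\le k\le K$,*
$$\hat\gamma_k=\gamma\bar E_k+B(K)\Big\{(k/K)^\beta+O\big(\omega(\tfrac n{2K})+\ell_n/\sqrt k\big)\Big\},$$
$$\bar\gamma_k=\gamma+\gamma R_k+B(K)\Big\{\frac{(k/K)^\beta}{1+\beta}+O\big(\omega(\tfrac n{2K})+\ell_n/\sqrt k\big)\Big\}.$$

*Proof.* Write $\omega=\omega(n/(2K))$, which is eventually at most $\beta/4$. For $i\le K+1$ we have $x_i:=nV_i/K\le2$. By (7),
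$$A(1/V_i)=A(n/K)\,x_i^\beta e^{\theta_i},\qquad|\theta_i|\le\omega(1+|\log_2x_i|).$$
Here $x_i^\beta|e^{\theta_i}-1|\le x_i^\beta|\theta_i|e^{|\theta_i|}\le C\omega$, and $|x_i^\beta-(i/K)^\beta|\le C\ell_n/\sqrt i$. By (2),
$$\hat\gamma_k=\gamma\bar E_k+\frac1\rho\Big\{\frac1k\sum_{i\le k}A(1/V_i)-A(1/V_{k+1})\Big\}.$$
Insert the bounds and use $k^{-1}\sum_{i\le k}(i/k)^\beta=(1+\beta)^{-1}+O(1/k)$. This gives the first expansion. Averaging gives the second. ∎

**Lemma 4.** *Let $\xi_j=2^{j/2}(R_{2^j}-R_{2^{j-1}})$.*

1. *For large $j$ and $0<x\le2^{j/3}$, $\mathbb P(|\xi_j|>x)\le2e^{-x^2/2}$.*
2. *For each $\delta>0$ there is an $i_0$ such that $\mathbb P(\min_{j-i_0\le l\le j}|\xi_l|>3)\le\delta$ for large $j$.*
3. *$\sup_{k\ge m}(|\bar E_k-1|+|R_k|)=O_p(m^{-1/2})$.*

*Proof.* With $K=2^j$ we have $\xi_j=\sum_{i\le K}a_i(E_i-1)$, where $a_i=K^{-1/2}(e_i^K-2e_i^{K/2})$ and empty sums are zero. Since $|a_i|\le2K^{-1/2}(1+\log(K/i))$, dominated convergence gives
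$$\sum_ia_i^2\to\int_0^1\Big(\log\frac1v-2\log^+\frac1{2v}\Big)^2dv=2-2\log2<\frac34 .$$
For $|s|\le1/4$ we have $\log\mathbb Ee^{s(E_1-1)}\le2s^2/3$. Chernoff's bound proves the first claim.

For the second, fix an integer $d$ and consider $l=j,j-d,\dots,j-(d-1)d$. Write $\xi_l=\xi_l'+\xi_l''$, where $\xi_l'$ collects the indices $i>2^{l-d}$. The $\xi_l'$ are independent with variance at most 1, and $\operatorname{Var}\xi_l''\le Cd^22^{-d}$. If all $|\xi_l|>3$, then all $|\xi_l'|>2$ or some $|\xi_l''|>1$. By Chebyshev's inequality this has probability at most $4^{-d}+Cd^32^{-d}$. Take $d$ large and $i_0=d^2$.

Finally, Doob's inequality for the reverse martingale $\bar E_k$ gives $\|\sup_{k\ge m}|\bar E_k-1|\|_2\le2/\sqrt m$. For $k\geq m$, $|R_k|$ is at most this supremum plus $m^{-1}\sum_{i\le m}|\bar E_i-1|$, whose mean is at most $2/\sqrt m$. ∎

For the lower bounds we use the following family. For piecewise constant $p:[0,\infty)\to[\beta,\beta+1]$ put
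$$H_p(u)=\exp\Big(-\int_0^up\Big),\qquad Q_p(u)=\gamma u+1-H_p(u).$$
Let $F_p$ be the law of $\exp Q_p(E)$ with $E$ standard exponential, and let $\mathbb P_p$ be the law of a sample of size $n$ from $F_p$. If $p(u)\to b$, then $F_p$ satisfies (1) with second order parameter $-b$, and
$$A(t)=bH_p(\log t),\qquad\omega(t)\le\sup_{u\ge\log t}|p(u)-b|.$$
Its optimal sample fraction $\kappa_n(p)$ is the unique solution $x$ of
$$g(b)\,x\,H_p(\log(n/x))^2=\gamma^2,\qquad g(b)=2b^3/(1+b)^2.\tag{9}$$

**Lemma 5.** *Let $p=\beta$ on $[u_0,\infty)$ and $\tilde p=p+w\mathbf 1_{[u_0,u_1)}$, where $0<w\le1$ and $u_0<u_1\le\infty$. There is a constant $C_2=C_2(\gamma,\beta)$ such that, for every event $\Gamma$,*
$$\mathbb P_{\tilde p}(\Gamma)^2\le\mathbb P_p(\Gamma)\exp\big(C_2w^2ne^{-u_0}H_p(u_0)^2\big).$$

*Proof.* Put $H=H_p(u_0)\le1$. The functions $Q_p$ and $Q_{\tilde p}$ agree up to $u_0$ and have derivatives at least $\gamma$. At $u=u_0+v$, $v>0$,
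$$|Q_p-Q_{\tilde p}|\le wHve^{-\beta v}\le wH/\beta,\qquad|Q_p'-Q_{\tilde p}'|\le2wH,\qquad|Q_p''|\le\beta^2 .$$
If $y=Q_p(u)=Q_{\tilde p}(\tilde u)>Q_p(u_0)$, it follows that $|u-\tilde u|\le wH/(\beta\gamma)$. The ratio of the densities of $\log X_1$ at $y$ is therefore
$$e^{u-\tilde u}\,Q_p'(u)/Q_{\tilde p}'(\tilde u)=1+O(wH).$$
These $y$ have total probability $e^{-u_0}$, and the ratio is 1 elsewhere. Thus the likelihood ratio of the sample has second moment at most $(1+C_2w^2H^2e^{-u_0})^n$. Apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 1

Let $m=k-1$ and $c_n=m/K$. By (3) and Lemma 1, the statistic equals
$$(1+o(1))\,\frac\gamma{\sqrt m}\sum_{i=1}^n\big\{c_n\phi(nW_i/K)-\phi(nW_i/m)\big\}+o_p(1).$$
Substituting $v=e^{-u}$ gives $\int_0^1\phi=0$, $\int_0^1\phi^2=2$ and $\int_0^1\phi(v)\phi(c_nv)\,dv=2-\log c_n$. The normalized sum is thus centred, with variance
$$\gamma^2\{2c_n+2-2c_n(2-\log c_n)\}=2\gamma^2(1-c_n+c_n\log c_n).$$
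The third absolute moments of its terms add up to $O(m^{-1/2})$. Lyapunov's theorem applies. ∎

### Proof of Theorem 2(a)

*Step 1: deterministic levels.* Put
$$L_j=2^{j/2}q(\beta)|B(2^j)|/\gamma,\qquad\omega_j=\omega(n/2^{j+1}),\qquad j_0=\max\{j\le J:L_j\le z_0\}.$$
By Lemma 2, $\sqrt2\le L_{j+1}/L_j\le C$ for $j<J$, and
$$\kappa/C\le2^{j_0}\le Cz_0^2\kappa.\tag{10}$$
Since $z_0^2=O(\log n)$, (8) shows that $2^{j_0}$ grows polynomially and $J-j_0\to\infty$.

For $j\ge j_0$ let $\epsilon_j=z_{j-j_0}/L_j$. From $4/\alpha\ge8$ we get $z_0>2$, $z_{i+1}^2/z_i^2\le5/3$ and $z_6\le1.7z_0$. Also $L_{j_0+6}\ge2^{5/2}z_0$. Hence
$$1\leq\epsilon_{j_0}\le C,\qquad1/C\le\epsilon_{j+1}/\epsilon_j\le\sqrt{5/6},\qquad\epsilon_{j_0+6}\le0.31.\tag{11}$$

*Step 2: the event $G_n$.* Note that $\ell_n\sup_{t\ge\log n}|A(t)|\to0$. On $\Omega_n$, Lemma 3 therefore gives $\hat\gamma_{2^J}\to\gamma$ and, uniformly in $\log_2\log n\le j\le J$,
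$$D_j=q(\beta)B(2^j)(1+\eta_j),\qquad|\eta_j|\le\frac{|\xi_j|+o(1)}{L_j}+C\omega_j,\qquad T_j=(1+o(1))L_j|1+\eta_j|.\tag{12}$$
Let $G_n=\Omega_n\cap\{|\xi_j|\le z_{j-j_0}\text{ for }j_0\le j\le J\}$. Since $\sum_{i\geq0}2e^{-z_i^2/2}\le\alpha$, Lemma 4 gives $\mathbb P(G_n)\ge1-\alpha-o(1)$. We now work on $G_n$, where $|\eta_j|\le1.01\epsilon_j+C\omega_j$ for $j\ge j_0$.

By (12), $T_{j_0}\le3z_0$. For $j\ge j_0+6$ we have $|\eta_j|\le1/3$, and thus $3z_0<0.6L_j\le T_j\le1.4L_j$. It follows that $j_0\le\hat\jmath_0\le j_0+5$.

Use (7), (11) and the inequality $|\log_2(1+x)|\le2|x|$ for $|x|\le1/3$. For $\hat\jmath_0+7\le j\le J$ we obtain, with some $C_1=C_1(\rho)>0$,
$$|\hat\beta_j-\beta|\le4\epsilon_{j-1}+C_1\omega_j,\qquad5\epsilon_{j-1}\le h_j\le C\epsilon_j.\tag{13}$$

*Step 3: the rule does not stop early.* Define the deterministic quantities
$$j_1=\max\{j\in(j_0,J]:C_1\omega_j\le\epsilon_{j-1}\},\qquad K_1=2^{j_1},\qquad w=\epsilon_{j_1}.$$
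Because $\omega_J\to0$, (11) implies $j_1-j_0\to\infty$. Hence $w\to0$ and $K_1/\kappa\to\infty$. Also $\omega_{j_1}\le Cw$.

The sequence $\omega_j$ is non-decreasing and $\epsilon_j$ is decreasing. By (13), $\beta\in I_j$ for all $\hat\jmath_0+7\le j\le j_1$. Thus $\hat\jmath\ge j_1$, and the midpoint of the final intersection is within $2h_{j_1}\le Cw$ of $\beta$. Since $\hat\beta_J\to\beta$ by (13), $\hat\beta$ equals this midpoint. In particular $|\hat\beta-\beta|\le Cw$.

*Step 4: stopping late does no harm.* Put $\hat D_i=D_{\hat\jmath}\,2^{-\hat\beta(\hat\jmath-i)}$. For $j_1\le i\le\hat\jmath$, all $D_i$ have the same sign and $\hat\beta\in I_i$. By (11) and (13),
$$\Big|\log_2\frac{\hat D_i}{D_i}\Big|=\Big|\sum_{l=i+1}^{\hat\jmath}(\hat\beta_l-\hat\beta)\Big|\le\sum_{l>j_1}h_l\le Cw.\tag{14}$$
Since $\hat B(K_1)=\hat D_{j_1}/q(\hat\beta)$, (12) and (14) give $|\log(\hat B(K_1)/B(K_1))|\le Cw$. By (7) and Step 3,
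$$|\log(\hat B(k)/B(k))|\le Cw\,\big(1+\log(K_1/k)\big),\qquad0<k\le K_1.\tag{15}$$

Summing a geometric series shows that
$$\gamma^*=\bar\gamma_{K_1}-\frac{\hat B(K_1)}{1+\hat\beta}+\sum_{i=j_1+1}^{\hat\jmath}(D_i-\hat D_i).$$
The last sum is bounded by $Cw\sum_{j_1<i\le J}|B(2^i)|=o(w)$. Since $w\ge1/L_{j_1}$, we have $\gamma\ell_n/\sqrt{K_1}\le Cw\ell_n|B(K_1)|=o(w)$. Lemma 3 and (15) thus give $\gamma^*-\gamma=o(w)$.

The minimizer $\hat k$ satisfies
$$(\hat k/\kappa)^{1+2\hat\beta}=\gamma^{*2}\big/\big(2\hat\beta\kappa\hat B(\kappa)^2\big).\tag{16}$$
By (8), (15) and $\omega(n/(2\kappa))\le\omega_{j_1}$, we get $|\log(\hat k/\kappa)|\le Cw\log(K_1/\kappa)$. For fixed $M$ and large $n$, the same bound holds in (15) on $[\kappa/M,M\kappa]$.

*Step 5: comparison with $r_n$.* It remains to show that $w\log(K_1/\kappa)\le Cr_n$. Write the expression minimized in (5) as $\omega(n/K)\log(K/\kappa)+f(K)$.

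If $K>4K_1$, then $j_1<J$. Maximality of $j_1$ gives $w<C_1\omega_{j_1+1}\le C_1\omega(n/K)$, so $w\log(K_1/\kappa)\le C_1\omega(n/K)\log(K/\kappa)$.

Now let $K\le4K_1$. By (10), $z_{j_1-j_0}^2\le C\log(\alpha^{-1}\log(K_1/\kappa))$, and hence $w\log(K_1/\kappa)\le Cf(K_1)$. When an argument $K\ge e\kappa$ is multiplied by $e^d$, $d\ge0$, the logarithmic factors of $f$ grow by at most $C(1+d)^{3/2}$. Its denominator grows by at least $e^{d/2}/2$. Therefore $f(K_1)\le Cf(K)$ for $K\le K_1$. The same holds for $K_1\le K\le4K_1$, where the denominator changes by a bounded factor. This completes the proof. ∎

### Proof of Theorem 2(b)

Let $\alpha$ be fixed. Taking $K=M\kappa$ in (5) gives
$$\limsup_nr_n\le CM^{-1/2}\sqrt{\log(\alpha^{-1}\log M)}\,\log M.$$
Letting $M\to\infty$ shows that $r_n\to0$.

Fix $\delta>0$. Constants $C'$ may depend on $\alpha$, $\delta$ and $\rho$. By Lemma 4 there are fixed $a\ge1$ and $i_0$ such that the following hold together with probability at least $1-2\delta-o(1)$:

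- $\Omega_n$ occurs;
- $|\xi_j|\le az_{j-j_0}$ for all $j_0\le j\le J$;
- $|\xi_j|\le3$ for some $j\in[j_0-i_0,j_0]$.

We work on this event. For the index in the last item, (12) gives $T_j\le(1+o(1))(z_0+3)\le3z_0$. After enlarging $i_0$, (11) and (12) give $|\eta_j|\le1/3$ and $T_j\ge0.6L_j>3z_0$ for $j\ge j_0+i_0$. Thus $|\hat\jmath_0-j_0|\le i_0$, and for $j\ge j_0+i_0+7$,
$$h_j\le C'\epsilon_j,\qquad|\hat\beta_j-\beta|\le C'\epsilon_j+o(1).$$
In particular $\hat\beta_J\to\beta$ and $\hat\beta\in[\beta/3,3\beta]$. Lemma 3 then gives $\gamma^*\to\gamma$.

Choose a fixed $i_1\ge i_0+7$ so large that $I_{j_0+i_1}\subset[3\beta/4,5\beta/4]$. Put $j_2=\min(\hat\jmath,j_0+i_1)$. If $\hat\jmath>j_2$, the midpoint lies in this interval and equals $\hat\beta$. The argument in (14) then gives $|\log(\hat D_{j_2}/D_{j_2})|\le C'$. If $\hat\jmath=j_2$, this bound is trivial.

Since $j_2-j_0$ is bounded, (10) gives $2^{j_2}\asymp\kappa$, and (12) gives $T_{j_2}=O_p(1)$. Since $j_2>\hat\jmath_0$, also $T_{j_2}>3z_0$. Hence $\sqrt\kappa|\hat B(\kappa)|$ is bounded away from $0$ and $\infty$ in probability. As $\delta$ is arbitrary, (16) yields $\log(\hat k/\kappa)=O_p(1)$.

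The rate of $\hat\gamma_{\lfloor\hat k\rfloor}$ follows from Lemma 3 with $K=\lceil M\kappa\rceil$, $M$ large, and the third claim of Lemma 4. ∎

### Proof of Corollary 1

Fix $M>1+1/(2\beta)$. By Lemma 2, $\sqrt\kappa|B(K)|\to\infty$ uniformly in $K_1\le K\le n/\log n$. By Lemmas 3 and 4, uniformly in these $K$ and in $\kappa/(2M)\le k\le K$,
$$\hat\gamma_k=\gamma+B(K)\{c^\beta+o_p(1)\},\qquad\bar\gamma_k=\gamma+B(K)\{c^\beta/(1+\beta)+o_p(1)\},$$
where $c=k/K$. Use the second form of (3) for $c\le1/2$ and the first for $c>1/2$. Uniformly in $\kappa/M\le k<K$ this gives
$$\bar b_{{\rm up},K,k}=\frac{B(K)}{1+\beta}\,\frac{c(1-c^\beta)}{1-c}\,(1+o_p(1)).$$

On $G_n$ we have $\hat K\ge K_1$, $\hat\beta\to\beta$ and, by (12), $\hat B(\hat K)/B(\hat K)\to1$. The ratio $(1-c^\beta)/(1-c^{\hat\beta})$ lies between $1$ and $\beta/\hat\beta$. So the bias term of SAMSEE equals $\hat B(k)(1+o_p(1))$, and with $x=k/\hat k$,
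$$\mathrm{SAMSEE}(k)=(1+o_p(1))\,\frac{\gamma^2}\kappa\Big(\frac1x+\frac{x^{2\hat\beta}}{2\hat\beta}\Big)$$
uniformly in $\kappa/M\le k<\hat K$. The bracket has a well separated minimum $1+1/(2\hat\beta)$ at $x=1$. For $k<\kappa/M$ the variance term alone exceeds $(1+o(1))M\gamma^2/\kappa$. This proves the claim on $\hat k_{\rm S}/\kappa$.

For $k/\kappa\to1$, Lemma 3 with $K=\lceil2\kappa\rceil$ gives
$$\sqrt\kappa\,(\hat\gamma_k-\hat\gamma_{\lfloor\kappa\rfloor})=\gamma\sqrt\kappa\,(\bar E_k-\bar E_{\lfloor\kappa\rfloor})+o(1).$$
By Kolmogorov's inequality, this is $o_p(1)$ uniformly over $|k/\kappa-1|\le\delta_n$ for any $\delta_n\to0$. ∎

### Proof of Theorem 3

*One perturbation.* Let $p$ be eventually equal to $\beta$, so that $F_p$ is in the Hall class. Given $s>0$, $0<w\le1/2$ and a large $n$, put
$$u_0=\log(n/\kappa_n(p))-s,\qquad\tilde p=p[n,s,w]:=p+w\mathbf 1_{[u_0,u_0+s/2)}.$$
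Note that $u_0\to\infty$ as $n\to\infty$. By (9),
$$ne^{-u_0}H_p(u_0)^2=e^{(1+2\beta)s}\gamma^2/g(\beta).\tag{17}$$
Beyond $u_0+s/2$ we have $H_{\tilde p}=e^{-ws/2}H_p$. Equation (9) and Lemma 5 therefore give
$$\log\frac{\kappa_n(\tilde p)}{\kappa_n(p)}=\frac{ws}{1+2\beta},\qquad\mathbb P_{\tilde p}(\Gamma)^2\le\mathbb P_p(\Gamma)\exp\big(C_3w^2e^{(1+2\beta)s}\big),\tag{18}$$
with $C_3=C_3(\gamma,\beta)$. Neither the shift nor the exponential factor depends on $n$.

*Joining perturbations.* Start from $p_0\equiv\beta$ and $n_0=1$. Let $p_i=p_{i-1}[n_i,s_i,w_i]$ with $w_i\downarrow0$. Always take $n_i$ so large that the new perturbation starts beyond $\log(in_{i-1})$.

The limit $p_\infty$ satisfies $p_\infty(u)\to\beta$, so $F:=F_{p_\infty}\in\mathcal F$. It agrees with $p_i$ on $[0,\log(in_i)]$. At sample size $n_i$, the two distributions thus have the same $\kappa$. Their samples, generated from the same exponential variables, differ with probability at most $1/i$.

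*(a)* Take $w_i=1/(2i)$ and $s_i=i^2$. By the hypothesis and (18), we can choose $n_i$ so large that
$$\mathbb P_{p_i}\big(\tilde k>M\kappa_{n_i}(p_{i-1})\big)\le1/i.$$
Under $F$, at sample size $n_i$, we then have $\tilde k/\kappa\le Me^{-i/(2+4\beta)}$ with probability at least $1-2/i$. The second claim follows from $\mathrm{AMSE}(\tilde k)\ge\gamma^2/\tilde k$ and $\mathrm{AMSE}(\kappa)\asymp1/\kappa$.

*(b)* At stage $i$, consider for $N<l\le2N$ the candidates
$$s(l)=4l,\qquad w(l)=\sqrt{\frac{\log N}{2C_3}}\;e^{-(1/2+\beta)s(l)},\qquad x(l)=\frac{w(l)s(l)}{1+2\beta}.$$
Choose $N=N_i>i$ so large that all $w(l)\le\min(w_{i-1},1/(2i))$, where $w_0=1$. Then choose $n_i$ large enough for all candidates.

Since $x(l+1)/x(l)<1/3$, the $N$ events
$$\Gamma_l=\big\{|\log(\tilde k/\kappa_{n_i}(p_{i-1}))-x(l)|\le x(l)/2\big\}$$
are disjoint. One of them has $\mathbb P_{p_{i-1}}(\Gamma_l)\le1/N$. Let $s_i,w_i,x_i$ be the corresponding values. By (18), $\mathbb P_{p_i}(\Gamma_l)\le N^{-1/4}$. Thus, under $F$ and along $n_i$, we have $|\log(\tilde k/\kappa)|>x_i/2$ with probability tending to one.

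To bound $r_{n_i}$ for this $F$, take $K=n_ie^{-u_0}$ in (5), with $u_0$ from stage $i$. For large $n_i$ this $K$ is at most $n_i/\log n_i$. We have $\omega(n_i/K)\le w_i$ and $1\le\log(K/\kappa)\le s_i$. Eventually $\log(s_i/\alpha)\le2\log N_i$. By (17), $\sqrt K|A(n_i/K)|$ is a constant multiple of $e^{(1/2+\beta)s_i}$. Hence $r_{n_i}\le C(\gamma,\beta)\,x_i$ for large $i$, which proves (b).

*(c)* Let $N=\lceil\sqrt{\log n}\rceil$. Choose $\tau'=\tau_1<\dots<\tau_N=\tau''$ so that the numbers $\tau_l/(1+2\beta+2\tau_l)$ are equally spaced. Fix $\delta\in(0,1]$ with $C_2\delta^2\le1/4$, and put
$$e^{-u_l}=(\ell_n/n)^{1/(1+2\beta+2\tau_l)},\qquad w_l=\delta e^{-\tau_lu_l},\qquad p^{(l)}=\beta+w_l\mathbf 1_{[u_l,\infty)}.$$
For $F_{p^{(l)}}$ we have $\rho_F=\rho-w_l$ and $\omega(t)\le w_l\mathbf 1_{\log t<u_l}\le t^{-\tau_l}$. Further, $\beta\le t^{-\rho_F}A(t)\le\beta e^{w_lu_l}\le2\beta$. So $F_{p^{(l)}}\in\mathcal T_{\tau_l}$. By Lemma 5,
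$$\mathbb P_{p^{(l)}}(\Gamma)^2\le\mathbb P_{p_0}(\Gamma)\,e^{\ell_n/4}\le\sqrt N\,\mathbb P_{p_0}(\Gamma).$$

Let $s_l=\log(n/\kappa_n(p_0))-u_l$, which is of exact order $\log n$, uniformly in $l$. By (9),
$$x_l:=\log\frac{\kappa_n(p^{(l)})}{\kappa_n(p_0)}=\frac{2w_ls_l-\log\big(g(\beta+w_l)/g(\beta)\big)}{1+2\beta+2w_l}\asymp w_l\log n\asymp\varphi_n(\rho-w_l,\tau_l).$$
The last relation uses $w_l\log n\to0$. The spacing of the exponents gives $x_{l+1}/x_l\to0$ uniformly in $l$.

As in (b), the events $\{|\log(\tilde k/\kappa_n(p^{(l)}))|\le x_l/2\}$ are disjoint. One of them has $\mathbb P_{p_0}$-probability at most $1/N$, and hence $\mathbb P_{p^{(l)}}$-probability at most $N^{-1/4}$. This proves (c). ∎
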